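# How the Error Tail Determines the Complexity Penalty in High-Dimensional Tuning Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information criterion can identify the true model only if its penalty exceeds the deviance that irrelevant covariates remove by chance. Fan and Tang (2013) suggested that this penalty should be a power of $\log p$ depending on the tail of the response. We determine the penalty that least squares requires, in the worst case over fixed designs satisfying their conditions, when $p$ grows exponentially with $n$. Our upper and lower bounds agree up to constants for sub-Gaussian, Weibull and polynomial tails. A polynomial tail of index $\nu$ gives five phases, in which the power of $\log p$ is $0$, $1-2/\nu$, $1$ or $2-2/\nu$. The main finding is that the sparse eigenvalue condition, usually imposed for identifiability, itself suppresses heavy tails. If it holds up to a model size polynomial in $n$, then a fixed number of moments keeps the gain from any irrelevant covariate below $\{2+o(1)\}\log p$, with no restriction on the entries of the design. For light tails, the corresponding transition occurs at model size of order $\log n$.

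## 1 Introduction

Regression problems in genomics and finance often combine a very large number of covariates with errors that are far from normal. A common analysis computes a path of penalized least squares estimates and picks one of them by a criterion of the form

$$\text{residual sum of squares}+a_n\times\text{model size}.\tag{1.1}$$

For normal errors, the benchmark is $a_n=2\log p$ (Foster and George, 1994). Criteria for growing $p$ were developed by Chen and Chen (2008), Wang, Li and Leng (2009) and Wang, Kim and Li (2013).

Less is known for other errors. The sufficient conditions of Kim, Kwon and Choi (2012) allow only polynomially many covariates when finitely many moments exist. Fan and Tang (2013) study generalized linear models with $\log p=O(n^\kappa)$. They assume a bound of order $n^{1/2-\tau}$ on the design entries, and bounded eigenvalues for all models of size at most $K$. They state that $a_n$ should dominate $\sqrt{\log p}$ for bounded responses and $\log p$ for sub-Gaussian ones, and they interpret this as a phase diagram. They give no lower bound. This suggests our question: *under these design conditions, which penalty does a given tail actually require?*

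Two lines of work come close. Fan and Zhou (2016) and Fan, Shao and Zhou (2018) approximate the distribution of the best spurious fit for random designs under light-tail assumptions. For fixed designs, one can apply the maximal inequalities of Chernozhukov, Chetverikov and Kato (2015), Kuchibhotla and Chakrabortty (2022) or Kuchibhotla and Patra (2022). The last essentially gives the upper bound in the phase that we call entry-limited. These inequalities use the number of columns and the size of their entries, but not $K$. Our results show that any bound ignoring $K$ must lose a power of $n$ in some regimes.

The role of $K$ has a simple explanation. A column exploits a heavy tail by concentrating on the observations with the largest errors. Their positions are random, so the design must contain very many concentrated columns. Some $K$ of those columns then overlap enough to violate the upper eigenvalue bound. This pigeonhole idea comes from Nelson and Nguyen (2013), who used it to show that restricted isometries cannot be too sparse. We turn it into a maximal inequality and show that every term of the resulting rate is attained.

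Section 2 defines the criterion. Section 3 gives the phase diagram, and Section 4 applies it to tuning. Section 5 works through examples. Conditions and intermediate results are collected in Section 6, and the proofs are in the Appendix.

## 2 Penalized Least Squares and the Information Criterion

Let $Y=X\beta_0+\varepsilon$, where $X$ is a fixed $n\times p$ matrix with columns of length $\sqrt n$. The errors are independent copies of a variable with mean $0$ and variance $1$, whose law does not depend on $n$. Write $U=X/\sqrt n=(u_1,\dots,u_p)$, $\alpha_0=\operatorname{supp}(\beta_0)$ and $s=|\alpha_0|$. Let $P_\alpha$ be the projection onto the span of the columns in $\alpha$, and put $P_0=P_{\alpha_0}$.

For a penalized estimate $\hat\beta^\lambda$ with support $\alpha_\lambda$, the generalized information criterion and its refitted proxy are

$$\mathrm{GIC}(\lambda)=\frac{\|Y-X\hat\beta^\lambda\|^2+a_n|\alpha_\lambda|}{n},\qquad \mathrm{GIC}^*(\alpha)=\frac{\|Y-P_\alpha Y\|^2+a_n|\alpha|}{n}.$$

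An overfitted model $\alpha\supsetneq\alpha_0$ lowers the deviance by $Z_\alpha=\varepsilon^T(P_\alpha-P_0)\varepsilon$. This is the quadratic form at the center of Fan and Tang's analysis. The proxy rejects all overfitted models of size at most $K$ exactly when $a_n$ exceeds

$$\Psi_n=\max_{\alpha\supsetneq\alpha_0,\ |\alpha|\le K}\frac{Z_\alpha}{|\alpha|-s}.\tag{2.1}$$

We write $\Psi_n^{(1)}$ for the same maximum over models with one extra covariate.

Three classes of errors are considered.

- **(G)** Sub-Gaussian: $\sigma_*^2=\sup_{t\ne0}2t^{-2}\log Ee^{t\varepsilon_1}<\infty$. This includes bounded errors.
- **(W)** Weibull: $-\log P(|\varepsilon_1|>t)\asymp t^\gamma$ as $t\to\infty$, with $0<\gamma<2$.
- **(P)** Polynomial: $P(|\varepsilon_1|>t)\asymp t^{-\nu}$ as $t\to\infty$, with $\nu>2$.

The sequences $p$, $K$ and $s$ are given and satisfy Condition 1 of Section 6. In particular, $\log p\asymp n^\kappa$. A sequence of designs and true models is *admissible* if it satisfies Conditions 2 and 3. These require eigenvalues in $[c_1,1/c_1]$ for models of size at most $K$, and entries of order at most $n^{1/2-\tau}$. The choice $\tau=0$ leaves the entries unrestricted.

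## 3 Asymptotic Properties of the Spurious Deviance

### 3.1 The Phase Diagram

Define

$$m=n^{2\tau},\qquad r=\Big\lceil\frac{\log p}{\log n}\Big\rceil,\qquad k_n=\max(m,Kr),\qquad \omega_n=\frac{\log p}{k_n}\asymp\min\Big(\frac{\log p}{m},\frac{\log n}{K}\Big).$$

A choice among $p$ columns can single out about $r$ observations. The two design conditions force a typical column to spread over about $k_n$ observations or more. Set $\psi_n=\log p+\Delta_n$, where

$$\Delta_n=\begin{cases}\min(\omega_n,1)\log p&\text{under (G)},\\[2pt] \omega_n^{2/\gamma-1}\log p&\text{under (W) with }1\le\gamma<2,\\[2pt] \omega_n(\log n)^{2/\gamma-2}\log p&\text{under (W) with }0<\gamma\le1,\\[4pt] \dfrac{n^{2/\nu}}{m}+\dfrac{r^{2-2/\nu}\,n^{2/\nu}}{k_n}+\dfrac{s}{\max(m,s)^{1-2/\nu}}&\text{under (P)}.\end{cases}\tag{3.1}$$

**Theorem 1.** *Assume (G), (W) or (P).*

*a) Every admissible sequence satisfies $\Psi_n=O_p(\psi_n)$.*

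*b) Some admissible sequence satisfies $\psi_n/\Psi_n^{(1)}=O_p(1)$.*

Thus $\psi_n$ is the exact worst-case order, including logarithmic factors. Under (P) there are five phases.

| Phase | Order of $\psi_n$ | Source of the spurious fit |
|---|---|---|
| Gaussian | $\log p$ | many errors of ordinary size |
| Single outlier | $n^{2/\nu-2\tau}$ | the largest error |
| Entry-limited ($m\ge Kr$) | $n^{2/\nu-2\tau}(\log p/\log n)^{2-2/\nu}$ | the $r$ largest errors |
| Eigenvalue-limited ($m\le Kr$) | $K^{-1}n^{2/\nu}(\log p/\log n)^{1-2/\nu}$ | the $r$ largest errors |
| True model | $s\max(m,s)^{2/\nu-1}$ | one large error, spread over the residuals by fitting $\alpha_0$ |

The last phase can dominate even when all design entries are bounded.

### 3.2 The Leading Constant

**Theorem 2.**

*a) For every error law, some admissible sequence satisfies $\Psi_n^{(1)}\ge\{2-o_p(1)\}\log p$.*

*b) Assume (G), (W) or (P), and $\Delta_n=o(\log p)$. Then every admissible sequence satisfies*

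$$\Psi_n^{(1)}\le\{2+o_p(1)\}\log p,\qquad \Psi_n\le\{2/c_1+o_p(1)\}\log p.$$

*c) Under (G), every admissible sequence satisfies $\Psi_n\le\{2\sigma_*^2+o_p(1)\}\log p$. If $\omega_n\to\infty$, some admissible sequence satisfies $\Psi_n^{(1)}\ge\{2\sigma_*^2-o_p(1)\}\log p$.*

Suppose the errors are sub-Gaussian and $2\tau<\kappa$. The worst-case constant for one extra covariate is then $2\sigma_*^2$ when $K\ll\log n$, and it falls to $2$ when $K\gg\log n$. For many extra covariates, parts a) and b) place the constant between $2$ and $2/c_1$. We do not determine it within that interval.

Part a) also shows that boundedness cannot reduce the penalty to $\sqrt{\log p}$. In the design used to prove it, the spurious columns are supported where all true columns vanish. In a logistic model, the responses there are Bernoulli$(1/2)$. Since the variance function is at most $1/4$, adding such a column $u$ lowers the deviance by at least $\{\sum_iu_i(2Y_i-1)\}^2$. The largest drop is therefore at least $\{2-o_p(1)\}\log p$.

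Hence Lemma 3a) and Theorem 2a) of Fan and Tang (2013) need $\log p$ in place of $\sqrt{\log p}$, as the random-design results of Fan and Zhou (2016) also suggest. The proof of that lemma applies Hoeffding's inequality to a decoupled double sum whose terms are still dependent.

## 4 Consistent Tuning Parameter Selection

Let $\mathcal A=\{\alpha\ne\alpha_0:|\alpha\cup\alpha_0|\le K\}$. This collection contains both underfitted and overfitted models.

**Theorem 3.** *Assume (G), (W) or (P).*

*a) Suppose that $a_n/\psi_n\to\infty$, or that $\Delta_n=o(\log p)$ and $\liminf a_n/\log p>2/c_1$. If $n\min_{j\in\alpha_0}\beta_{0j}^2/a_n\to\infty$, then every admissible sequence satisfies*

$$P\Big\{\min_{\alpha\in\mathcal A}\mathrm{GIC}^*(\alpha)>\mathrm{GIC}^*(\alpha_0)\Big\}\to1.\tag{4.1}$$

*Suppose also that, with probability tending to one, some $\hat\beta^{\lambda_0}$ equals the least squares estimate on $\alpha_0$. Then*

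$$P\Big\{\inf_{\lambda:\ \alpha_\lambda\in\mathcal A}\mathrm{GIC}(\lambda)>\mathrm{GIC}(\lambda_0)\Big\}\to1.$$

*b) If $a_n/\psi_n\to0$ or $\limsup a_n/\log p<2$, then for some admissible sequence the probability in (4.1) tends to zero, whatever the signal strength.*

The assumption on $\lambda_0$ is the usual oracle property of folded concave penalties. Part b) concerns the refitted criterion, and makes no claim about a particular shrinkage path.

## 5 Examples

**Polynomial tails and unrestricted entries.** Let $\tau=0$ and $K\asymp n^\rho$ with $0<\rho<1-\kappa$. By (3.1), $\Delta_n=o(\log p)$ if and only if

$$\nu>2/\kappa\quad\text{and}\quad\nu\ge2(1-\kappa)/\rho.$$

Both thresholds decrease in $\kappa$. With more covariates, fewer moments are needed for the Gaussian benchmark to hold.

The simulations of Fan and Tang use the exponents $\kappa=0.37$ and $\rho=1/2$, for which the requirement is $\nu>200/37\approx5.4$. At $\nu=6$ the required penalty has order $n^{0.37}$. If the eigenvalue condition held only for bounded $K$, it would be $n^{0.58+o(1)}$.

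**All five phases occur.** Take $\nu=4$, $K\asymp n^\rho$ and $s=0$. The first four rows of the table dominate, in order, at

$$(\kappa,\tau,\rho)=(0.1,0.5,0.1),\quad(0.1,0,0.5),\quad(0.2,0.15,0),\quad(0.5,0,0.1).$$

The fifth dominates at $(0.1,0.5,0.8)$ when $s\asymp n^{0.7}$.

**Laplace errors.** If $2\tau<\kappa$, then $\psi_n\asymp(1+K^{-1}\log n)\log p$. Consider the choice $a_n=(\log\log n)\log p$ recommended by Fan and Tang. It prevents overfitting on every admissible sequence if $K\gg\log n/\log\log n$. The proxy overfits on some admissible sequence if $K\ll\log n/\log\log n$.

**Rare events.** For a standardized Bernoulli$(\pi)$ error, the sharp constant in the inequality of Kearns and Saul (1998) is

$$\sigma_*^2=\frac{1-2\pi}{2\pi(1-\pi)\log\{(1-\pi)/\pi\}}.$$

At $\pi=0.01$, the constants on the two sides of the transition in Theorem 2 differ by a factor of about $10.8$.

## 6 Technical Conditions and Intermediate Results

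**Condition 1.** For constants $\kappa\in(0,1)$ and $\delta>0$, we have $\log p\asymp n^\kappa$, $0\le s<K$ and $K\log p\le n^{1-\delta}$.

**Condition 2.** For a constant $c_1\in(0,1)$, all eigenvalues of $U_\alpha^TU_\alpha$ lie in $[c_1,1/c_1]$ whenever $|\alpha|\le K$.

**Condition 3.** For constants $\tau\in[0,1/2]$ and $c_2\ge3$, we have $\max_{i,j}|x_{ij}|\le c_2n^{1/2-\tau}$.

The conditions are required for all large $n$. Conditions 2 and 3 are those of Fan and Tang, except that their Theorem 2 requires $\tau>1/3$. Our lower bounds hold for every $c_1<1$, however close to one.

Put $L=1/c_1$. Let $\|v\|_{(t)}$ be the Euclidean norm of the $t$ entries of $v$ that are largest in absolute value, with $\|v\|_{(0)}=0$. The first result says that concentrated columns are rare.

**Proposition 1.** *Under Condition 2, for each $1\le t\le n$, at most $K(5n)^t$ columns satisfy $\|u_j\|_{(t)}^2>4L/K$.*

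Combining this count with truncation gives the main inequality.

**Proposition 2.** *Assume (G), (W) or (P), Conditions 1 and 3, and the upper bound in Condition 2. For each fixed $\eta>0$ and any nonempty deterministic sets $J=J_n$ of columns,*

$$\max_{j\in J}|u_j^T\varepsilon|\le\sqrt{2(1+\eta)\log|J|}+O_p\big(\Delta_n^{1/2}+n^{\kappa/4}\big).$$

The last result controls the effect of fitting the true model. Write $w_j=P_0u_j$.

**Proposition 3.** *Assume (G), (W) or (P), and Conditions 1–3.*

*a) For an absolute constant $C$,*

$$\sum_{j:\ \|w_j\|^2\ge6L/K}\exp(-6L/\|w_j\|^2)\le CK.$$

*In particular, $J^*=\{j:\|w_j\|^2\ge\max(6L/K,1/\log n)\}$ has at most $CKn^{6L}$ elements.*

*b) We have $\max_j|w_j^T\varepsilon|=O_p(\Delta_n^{1/2}+n^{\kappa/4})$. The same bound holds for any $n^{O(1)}$ deterministic vectors of bounded length in the range of $P_0$.*

## 7 Appendix

Constants $c,C>0$ may depend on the error law, on $\eta$, and on the constants in the conditions. We use three published facts.

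- **Bennett's inequality** (Bennett, 1962). Consider a sum of independent centered variables bounded by $M$, with total variance at most $v$. Its absolute value exceeds $y$ with probability at most $2\{ev/(yM)\}^{y/M}$.
- **The matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $n\times n$ matrices with $\|A_i\|\le R$ satisfy $E\|\sum A_i\|\le2\|\sum EA_i\|+R\log n$.
- **Restricted isometry of random signs** (Baraniuk et al., 2008). If $K\log p=o(n')$, an $n'\times p$ matrix of independent symmetric signs divided by $\sqrt{n'}$ satisfies Condition 2 with probability tending to one.

### 7.1 Lemmas

Let $\hat\varepsilon=(I-P_0)\varepsilon$ and $S_n=\max_j(u_j^T\hat\varepsilon)^2$. Let $\hat\beta(\alpha)$ be the least squares estimate on $\alpha$.

**Lemma 1.** *Under Condition 2, if $|\alpha\cup\alpha_0|\le K$, then*

$$\|Y-P_\alpha Y\|^2-\|Y-P_0Y\|^2\ge c_1n\sum_{j\in\alpha_0\setminus\alpha}\hat\beta_j(\alpha_0)^2-L|\alpha\setminus\alpha_0|S_n.$$

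*Moreover, $S_n\le\Psi_n^{(1)}\le\Psi_n\le LS_n$.*

*Proof.* Put $d=\sqrt n\{\hat\beta(\alpha)-\hat\beta(\alpha_0)\}$. The left side equals $\|Ud\|^2-2\hat\varepsilon^TUd$. Since $\hat\varepsilon$ is orthogonal to the true columns, this is at least

$$c_1\|d\|^2-2S_n^{1/2}\sum_{j\in\alpha\setminus\alpha_0}|d_j|.$$

Minimizing over each $d_j$ with $j\notin\alpha_0$ proves the first claim, and hence $\Psi_n\le LS_n$. The bound $S_n\le\Psi_n^{(1)}$ follows from

$$Z_{\alpha_0\cup\{j\}}=\frac{(u_j^T\hat\varepsilon)^2}{1-\|w_j\|^2},\qquad c_1\le1-\|w_j\|^2\le1\quad(j\notin\alpha_0).\tag{7.1}$$

∎

Take $k$ disjoint groups of $D$ observations each. A *sparse random column* has one nonzero entry in each group. That entry has a uniform position and the value $\pm k^{-1/2}$ with a uniform sign, all choices being independent.

This is the block construction of Kane and Nelson (2014). The next lemma is a form of the trade-off between sparsity and dimension found by Cohen (2016). We include a proof for our range of parameters.

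**Lemma 2.** *Fix $c'>0$. There is a constant $C_1$ such that, if $D\ge n^{c'}$ and $k\ge C_1Kr$, then $p$ independent sparse random columns satisfy Condition 2 with probability tending to one.*

*Proof.* For a fixed unit vector $x$, the variable $\|Ux\|^2-1$ is the average of $k$ independent copies of

$$W=\|y\|^2-1,\qquad y=\sum_jx_j\sigma_je_{i_j}\in\mathbb R^D,$$

where the $\sigma_j$ are random signs and the $i_j$ are random positions. Direct calculation gives $EW^2\le2/D$. Put $\mu=(\log D)/20$. Split $y=y'+y''$, where $y'$ collects the indices with $|x_j|>1/\log D$.

There are $l\le\log^2D$ indices in $y'$. Let $N$ count those that land in a position occupied by an earlier one. Then $N$ is stochastically smaller than a Binomial$(l,l/D)$ variable, and $\|y'\|^2\le1+N$ by the Cauchy–Schwarz inequality. Hence

$$Ee^{\mu\|y'\|^2}\le e^\mu\exp(l^2e^\mu/D)\le Ce^\mu.$$

For $y''$, put $\phi(z)=\log\{1+(\cosh z-1)/D\}$. We use the identity $e^{\mu\|y''\|^2}=E_g\exp(\sqrt{2\mu}\,g^Ty'')$ for a standard normal vector $g$, and the bound $D^{-1}\sum_i\cosh z_i\le\prod_ie^{\phi(z_i)}$. They give

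$$Ee^{\mu\|y''\|^2}\le\Big[E\exp\sum_{j:\ |x_j|\le1/\log D}\phi(x_jG)\Big]^D,\qquad G\sim N(0,2\mu).$$

If $|G|\le\log D$, the sum is at most $G^2/D\le1$. In general it is at most $2G^2/\log D$, because $\phi(z)\le z^2/\sqrt D$ for $|z|\le(\log D)/2$, and $\phi(z)\le|z|$ always. The bracket is therefore at most

$$1+\frac{4\mu}D+\frac1DEe^{3G^2/\log D}\le1+\frac{4\mu+2}{D}.$$

Thus $Ee^{\mu\|y''\|^2}\le Ce^{4\mu}$.

Take $\lambda=\mu/4$. Independence of $y'$ and $y''$ gives $Ee^{2\lambda|W|}\le Ce^{6\mu}$. Splitting at $|W|=1/\lambda$ and using the Cauchy–Schwarz inequality, we get

$$Ee^{\lambda|W|}\le e+(2\lambda^2/D)^{1/2}(Ce^{6\mu})^{1/2}\le C.$$

So $|\|Ux\|^2-1|>(1-c_1)/2$ has probability at most $C^ke^{-\lambda k(1-c_1)/2}\le e^{-ck\log n}$. Apply this to a $1/4$-net of the unit sphere on each support of size $K$. There are at most $(9p)^K$ points in all. For large $C_1$ we obtain $\|U_\alpha^TU_\alpha-I\|\le1-c_1$ for all $|\alpha|\le K$, with probability tending to one. ∎

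**Lemma 3.** *Draw $\lfloor p/2\rfloor$ columns independently from a law $Q$, independently of $\varepsilon$, and fix $\eta>0$. Suppose that, with probability tending to one, there is a law $Q_\varepsilon$ under which*

$$|u^T\varepsilon|\ge y_n\quad\text{and}\quad\log(dQ_\varepsilon/dQ)(u)\le(1-\eta/2)\log p$$

*hold together with probability at least $1/2$. Then some drawn column satisfies $|u^T\varepsilon|\ge y_n$, with probability tending to one.*

*Proof.* Given such an $\varepsilon$, the columns succeed independently, each with probability at least $p^{-1+\eta/2}/2$. ∎

### 7.2 Proof of Proposition 1

On each set of $t$ coordinates, take a $1/2$-net of the unit sphere with at most $5^t$ points. If $\|u_j\|_{(t)}^2>4L/K$, then $u_j^Tz>\sqrt{L/K}$ for one of these points $z$. A given $z$ cannot serve a set $\alpha$ of $K$ columns, since that would give $\|U_\alpha^Tz\|^2>L$. There are at most $(5n)^t$ points, and the count follows. ∎

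### 7.3 Proof of Proposition 2

Separating the largest coefficients follows Gluskin and Kwapień (1995), and the truncation follows Fuk and Nagaev (1971). Here the split of each column is chosen using Proposition 1.

**Step 1: classes of columns.** Let $t_j$ be the largest $t\in\{0,\dots,r\}$ with $\|u_j\|_{(t)}^2\le4L/K$, and let $J_t=\{j\in J:t_j=t\}$. Empty classes are ignored. Proposition 1 gives $|J_t|\le K(5n)^{t+1}$ for $t<r$, and $|J_r|\le p\le n^r$. Therefore

$$q_t:=\log|J_t|+2\log n\le5(t+1)\log n.\tag{7.2}$$

Put $b_0=c_2m^{-1/2}$, and $b_t=\min\{b_0,2\sqrt{L/(Kt)}\}$ for $t\ge1$. For $j\in J_t$, write $u_j=u_j'+u_j''$, where $u_j'$ keeps the $t$ entries of largest absolute value. Then

$$\|u_j'\|\le b_t\sqrt t,\qquad\|u_j''\|_\infty\le b_t.\tag{7.3}$$

**Step 2: large entries and large errors.** Under (P), set $T_t=\{n/(t+1)\}^{1/\nu}$. Otherwise set $T_t=A(\log n)^{1/\gamma}$, taking $\gamma=2$ under (G). Choose $A$ so large that $P(\|\varepsilon\|_\infty>T_t)\to0$ and $E(|\varepsilon_1|-T_t)_+\le1/n$. Let $\varepsilon^{[t]}$ be $\varepsilon$ with its entries clipped at $\pm T_t$.

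Under (P), the $i$th largest absolute error exceeds $B(n/i)^{1/\nu}$ with probability at most

$$\binom ni\Big(\frac{Ci}{nB^\nu}\Big)^i\le(eC/B^\nu)^i.$$

It is therefore $O_p\{(n/i)^{1/\nu}\}$, uniformly in $i$. Since $\nu>2$, summation gives, uniformly in $t$,

$$\|\varepsilon\|_{(t)}=O_p(\sqrt t\,T_t),\qquad\|\varepsilon-\varepsilon^{[t]}\|_1=O_p\{(t+1)T_t\}.$$

Also $\|E\varepsilon^{[t]}\|_1\le CnT_t^{1-\nu}=C(t+1)T_t$. The same three orders hold under (W) and (G), by the choice of $A$.

Let $\xi=\varepsilon^{[t]}-E\varepsilon^{[t]}$ under (P) or when $\gamma<1$, and let $\xi=\varepsilon$ otherwise. By (7.3), uniformly in $t$ and $j\in J_t$,

$$|u_j^T\varepsilon-u_j''^T\xi|=O_p(R_t),\qquad R_t=(t+1)b_tT_t.\tag{7.4}$$

Under (P), we have $R_0^2\asymp n^{2/\nu}/m$. For $t\ge1$, we have $R_t^2\asymp t^{2-2/\nu}n^{2/\nu}/\max(m,Kt)$, and this expression increases with $t$.

In the other cases, $R_0$ is at most a power of $\log n$, and $R_t^2\le C\omega_n(\log n)^{2/\gamma-2}\log p$ for $t\ge1$. This is $O(\Delta_n)$ also for $\gamma\ge1$, because $\omega_n\le\log n$. Thus, in every case,

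$$\max_tR_t=O(\Delta_n^{1/2}+n^{\kappa/4}).\tag{7.5}$$

**Step 3: the remaining sum.** Suppose that $\log Ee^{z\xi_1}\le vz^2/2$ for $|z|\le\theta$. Chernoff's bound with parameter $\min(\sqrt{2q_t/v},\theta/b_t)$ gives

$$P\big(|u_j''^T\xi|>\sqrt{2vq_t}+q_tb_t/\theta\big)\le2e^{-q_t}.\tag{7.6}$$

Summed over all classes and columns, these probabilities are at most $2(r+1)/n^2$. It remains to choose $v$ and $\theta$.

*Under (P), or when $\gamma<1$,* take $\theta=c(\log n)/T_t$. Taylor's formula allows $v=E[\varepsilon_1^2\exp\{\theta\min(|\varepsilon_1|,T_t)\}]$.

Under (P), we have $T_t\ge n^{\delta/\nu}$, and $y^{-1}\log y$ decreases for $y\ge e$. For small $c$, the exponential is therefore at most $\max(e,|\varepsilon_1|)^{(\nu-2)/2}$. When $\gamma<1$, it is at most $\exp(cA^{-\gamma}|\varepsilon_1|^\gamma)$.

In both cases $\theta\to0$ uniformly in $t$. For small $c$, dominated convergence gives $v\le1+\eta$ for all $t$ and large $n$. Moreover, $q_tb_t/\theta\le CR_t$ by (7.2).

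*When $1\le\gamma\le2$,* we may take $v=1+\eta$ and a small constant $\theta$. For $t=0$, the term $q_tb_t/\theta$ is $O(\log n)$. For $t\ge1$, we have $q_t\le C\log p$ and $q_tb_t^2\le C\omega_n$, so its square is $O(\omega_n\log p)$. This is $O(\Delta_n)$ if $\gamma=1$ or $\omega_n\le1$.

If $\gamma>1$ and $\omega_n>1$, we make a different choice for $t\ge1$. Put $\gamma'=\gamma/(\gamma-1)$. The tail bound and Young's inequality give

$$\log Ee^{z\varepsilon_1}\le Cz^2\max(1,|z|)^{\gamma'-2}.$$

Take $\theta=\omega_n^{1/\gamma'}$ and $v=C\omega_n^{2/\gamma-1}$. Both terms of the threshold in (7.6) are then $O(\Delta_n^{1/2})$.

Finally, $q_t\le\log|J|+2\log n$. Combining (7.4)–(7.6) proves the proposition. ∎

### 7.4 Proof of Proposition 3

**Part a).** Let $g$ be standard normal on the range of $P_0$, so that $u_j^Tg=w_j^Tg$. If $\|g\|^2\le6K$, Condition 2 allows fewer than $K$ indices with $w_j^Tg>\sqrt{6L}$. Hence

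$$\sum_jP\big(w_j^Tg>\sqrt{6L},\ \|g\|^2\le6K\big)\le K.$$

Fix $j$ with $a:=\sqrt{6L}/\|w_j\|\le\sqrt K$. The $j$th event occurs if the component of $g$ along $w_j$ lies in $(a,a+1]$ and the orthogonal component has squared length at most $2K$. These two events are independent. Their probabilities are at least $ce^{-a^2}$ and $1/2$, the latter because $s<K$. This proves a).

**Part b).** Since $E\|P_0\varepsilon\|^2=s$, we may assume $s>n^{\kappa/2}$. For the same reason, indices with $\|w_j\|^2<6L/K$ contribute $O_p(1)$.

We use only the bound $P(|\varepsilon_1|>t)\le Ct^{-\nu}$. Under (G) or (W), it holds with $\nu=8/\kappa$. We may also assume that the errors are symmetric with variance $2$. Indeed, for an independent copy $\varepsilon'$ and any finite family of vectors of length at most one, Chebyshev's inequality gives

$$\tfrac34P\big(\max_w|w^T\varepsilon|>y+2\big)\le P\big(\max_w|w^T(\varepsilon-\varepsilon')|>y\big).$$

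Put $N=\max(m,s)$ and $h_i=(P_0)_{ii}$. Conditions 2 and 3 give $h_i\le Cs/N$, and $\sum_ih_i=s$. For fixed $A\ge1$, let

$$M=\max\{n^{\kappa/4},\ As^{1/2}N^{1/\nu-1/2}\}=O(\Delta_n^{1/2}+n^{\kappa/4}).$$

The event $\Omega=\{\max_ih_i\varepsilon_i^2\le M^2\}$ fails with probability at most $CM^{-\nu}s(s/N)^{\nu/2-1}\le CA^{-\nu}$. It suffices to prove a bound $O_p(M)$ on $\Omega$.

*Polynomially many vectors.* A vector $w$ of length at most one in the range of $P_0$ satisfies $|w_i|\le h_i^{1/2}$. Apply Bennett's inequality to the variables $w_i\varepsilon_i1\{h_i\varepsilon_i^2\le M^2\}$. For $B\ge2e$,

$$P(\Omega,\ |w^T\varepsilon|>BM)\le2M^{-2B}\le2n^{-B\kappa/2}.$$

A union bound proves the second assertion of b), and covers the indices in $J^*$.

*The other columns.* We first show that $\Sigma=P_0\operatorname{diag}(\varepsilon_i^2)P_0$ has norm $O_p(M^2)$ on $\Omega$. The observations with $h_i\varepsilon_i^2\le M^2/\log n$ contribute $O_p(M^2)$, by the matrix Chernoff bound.

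For the rest, put $\zeta_i=\varepsilon_i1\{h_i\varepsilon_i^2>M^2/\log n\}$. Their contribution has the same norm as the matrix with entries $\zeta_i\zeta_l(P_0)_{il}$. On $\Omega$, its diagonal entries are at most $M^2$. Furthermore,

$$E\zeta_i^2\le C\Big(\frac{h_i\log n}{M^2}\Big)^{\nu/2-1}\le\frac{C(\log n)^{\nu/2}M^2}{s}.$$

The expected squared Frobenius norm of its off-diagonal part is thus at most $s\max_i(E\zeta_i^2)^2=o(M^4)$. This proves the claim about $\Sigma$.

Now condition on the absolute errors, and suppose $\|\Sigma\|\le BM^2$. Take $y^2=2(6L+2)BM^2$. If $6L/K\le\|w_j\|^2<1/\log n$, Hoeffding's inequality for the random signs bounds the conditional probability of $|w_j^T\varepsilon|>y$ by

$$2\exp\{-(6L+2)/\|w_j\|^2\}\le2n^{-2}\exp(-6L/\|w_j\|^2).$$

By a), the sum of these bounds is $O(K/n^2)\to0$. ∎

### 7.5 Proofs of the Upper Bounds in Theorems 1 and 2

Since $u_j^T\hat\varepsilon=u_j^T\varepsilon-w_j^T\varepsilon$, Propositions 2 and 3 give, for each $\eta>0$,

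$$S_n^{1/2}\le\sqrt{2(1+\eta)\log p}+O_p(\Delta_n^{1/2}+n^{\kappa/4}).\tag{7.7}$$

With Lemma 1, this proves Theorem 1a) and the bound on $\Psi_n$ in Theorem 2b).

For the bound on $\Psi_n^{(1)}$, pass to subsequences on which $K\to\infty$ or $K$ is bounded. If $K\to\infty$, the denominator in (7.1) tends to one uniformly outside $J^*$, so (7.7) applies. On $J^*$, Propositions 2 and 3 show that the numerator is uniformly $o_p(\log p)$.

If $K$ is bounded, then $\|w_j\|_\infty\le\max_ih_i^{1/2}\le Cm^{-1/2}$. The unit vectors $(u_j-w_j)/\|u_j-w_j\|$, $j\notin\alpha_0$, then satisfy Condition 3 and the upper bound in Condition 2, with other constants. Proposition 2 applies to them directly.

For Theorem 2c), consider a model with $d$ extra covariates. Take an $\eta$-net, of size at most $(3/\eta)^d$, of the unit sphere in the range of $P_\alpha-P_0$. The sub-Gaussian tail bound gives

$$P\{(1-\eta)^2Z_\alpha>2(1+\eta)\sigma_*^2d\log p\}\le(3/\eta)^dp^{-(1+\eta)d}.$$

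There are at most $p^d$ such models. The sum over all models and all $d\ge1$ tends to zero. ∎

### 7.6 Proofs of the Lower Bounds in Theorems 1 and 2

By Lemma 1, it suffices to bound $S_n$ from below. Take disjoint sets $E_1,\dots,E_4$ of $n'=\lfloor n/4\rfloor$ observations each. A *dense column* on one of these sets has independent symmetric entries $\pm1/\sqrt{n'}$ there and zeros elsewhere. Dense columns satisfy Condition 3.

Each construction specifies at most $p/2$ *special* irrelevant columns on $E_3$. Except in (vi), the true columns are dense on $E_1$, so that $u^T\hat\varepsilon=u^T\varepsilon$ for every special column. We complete the design with dense columns on $E_2$.

Families with disjoint supports satisfy Condition 2 together if they do so separately. When a random design is admissible and has the desired property with probability tending to one, Fubini's theorem supplies a deterministic sequence with that property.

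**(i) The constant 2.** Use $\lfloor p/2\rfloor$ dense special columns, and fix $\eta\in(0,1)$. Put $t=\{2(1-\eta)\log p/n'\}^{1/2}$, which tends to zero. Under $Q_\varepsilon$, give the sign $\sigma_i$ probability $e^{t\sigma_i\varepsilon_i}/\{2\cosh(t\varepsilon_i)\}$, independently over $i\in E_3$. Dominated convergence and the law of large numbers yield

$$\sum_{i\in E_3}\varepsilon_i\tanh(t\varepsilon_i)=\{1+o_p(1)\}tn',\qquad\sum_{i\in E_3}\log\cosh(t\varepsilon_i)=\{1+o_p(1)\}t^2n'/2.$$

The first sum is the tilted mean of $\sum_i\sigma_i\varepsilon_i$. The tilted variance is $O_p(n)=o_p(t^2n^2)$. So under $Q_\varepsilon$, we have $(u^T\varepsilon)^2\sim2(1-\eta)\log p$, and the log likelihood ratio is asymptotic to $(1-\eta)\log p$. Apply Lemma 3 and let $\eta\downarrow0$ slowly. This proves Theorem 2a).

**(ii) The constant $2\sigma_*^2$.** Here $\omega_n\to\infty$, so $m=o(\log p)$ and $K=o(\log n)$. Let $\Lambda(t)=\log Ee^{t\varepsilon_1}$. Fix $t\ne0$, and put

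$$a=\Lambda'(t),\qquad\mathcal I=ta-\Lambda(t)>0,\qquad k=\lfloor(1-\eta)\log p/\mathcal I\rfloor,\qquad D=\lfloor n'/k\rfloor.$$

Use $\lfloor p/2\rfloor$ sparse random columns, but make all their signs positive. Condition 3 holds because $k\ge m$.

Two columns share at least $l=\lceil(1-c_1)k/K\rceil$ positions with probability at most $2^kD^{-l}$. This is $o(p^{-2})$, because $(\log D)/K\to\infty$. Gershgorin's theorem then gives Condition 2.

Under $Q_\varepsilon$, choose position $i$ in each group with probability proportional to $e^{t\varepsilon_i}$. The group averages of $\varepsilon_i^be^{t\varepsilon_i}$, for $b=0,1,2$, converge in probability to their expectations, uniformly over groups. This follows from Markov's inequality with a high moment, since all moments exist and $D\asymp n^{1-\kappa}$.

By Chebyshev's inequality, under $Q_\varepsilon$ we have $(u^T\varepsilon)^2\sim ka^2$, and the log likelihood ratio is asymptotic to $k\mathcal I$. Lemma 3 gives

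$$S_n\ge\{(1-\eta)a^2/\mathcal I-o_p(1)\}\log p.$$

Let $v=\sup_{t\ne0}a^2/(2\mathcal I)$. Then $\Lambda(t)=ta-\mathcal I\le ta-a^2/(2v)\le vt^2/2$ for all $t$, so $v\ge\sigma_*^2$. A diagonal choice of $t$ and $\eta$ completes the proof of Theorem 2c).

For Theorem 1b), we choose at each $n$ the construction for the largest term of $\psi_n$. Construction (i) covers $\log p$, and hence class (G). Each remaining term needs treatment only when it exceeds a large constant times $\log p$.

The terms in (iii) and (iv) are $o(\log p)$ when $\tau=1/2$, so there we assume $\tau<1/2$. Both constructions use $\lfloor p/2\rfloor$ sparse random columns with $k=\lceil C_1k_n\rceil$ and $D=\lfloor n'/k\rfloor$, for a large constant $C_1$. Eventually $D\ge n^{c'}$ with $c'=\min(\delta,1-2\tau)/2$. Lemma 2 and $k\ge m$ give admissibility.

**(iii) Many outliers, under (P) or with $\gamma\le1$.** Let $T=(n/r)^{1/\nu}$ or $T=c(\log n)^{1/\gamma}$, respectively. Arrange the groups in $\lfloor r/3\rfloor$ disjoint batches, each containing of order $n/r$ observations. Each batch contains an absolute error above $T$ with probability bounded away from zero. With probability tending to one, at least $cr$ batches do. Mark one such observation in each of them.

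Given $\varepsilon$, a column hits all marked observations with matching signs with probability at least $(2D)^{-r/3}\ge p^{-1/2}$. Its other entries independently make a nonnegative contribution with probability at least $1/2$. Thus, with probability tending to one,

$$S_n\ge cr^2T^2/k.$$

This is the order of the middle term in (3.1) under (P), and of $\Delta_n$ when $\gamma\le1$.

**(iv) Weibull tails with $1<\gamma<2$.** We may assume that $\omega_n$ exceeds a large constant. Put $\pi=p^{-1/(4k)}$, so that $\log(1/\pi)\asymp\omega_n$. For large $C_1$, and then large $\omega_n$, we have $D^{-1/2}\le\pi\le1/4$. Choose $T=c\,\omega_n^{1/\gamma}$ with $P(|\varepsilon_1|>T)\ge\pi$.

By the binomial Chernoff bound, with probability tending to one every group has a fraction at least $\pi/2$ of absolute errors above $T$. A column hits one of them in every group, with matching signs, with probability at least $(\pi/4)^k\ge\pi^{2k}=p^{-1/2}$. Hence $S_n\ge kT^2\asymp\Delta_n$, with probability tending to one.

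**(v) A single outlier under (P).** We may assume $m\le n^{2/\nu}=o(n)$. Let $d$ be the smallest power of two with $d\ge m$. Cut $E_3$ into blocks of size $d$, discarding the remainder. As special columns, take an orthonormal Hadamard basis on each block.

Parseval's identity gives $S_n\ge\max_i\varepsilon_i^2/d$, where the maximum runs over of order $n$ observations. By (P), $(n^{2/\nu}/m)/S_n=O_p(1)$.

**(vi) The true-model term under (P).** Let $s'$ be a power of four in $(s/4,s]$, and put $d=\lceil m/(8s')\rceil$. Then $m/8\le s'd\le n'$ and $s'd\asymp\max(m,s)$. Let $B_3$ and $B_4$ have as columns the unit-length indicators of $s'$ disjoint blocks of size $d$, in $E_3$ and $E_4$ respectively.

Multiplication by the quaternion $(-1+\mathbf i+\mathbf j+\mathbf k)/2$ is an orthogonal map of $\mathbb R^4$ of order three, with entries $\pm1/2$. A Kronecker power of it is an orthogonal $s'\times s'$ matrix $H$ such that both $H$ and $H^2=H^T$ have entries $\pm1/\sqrt{s'}$.

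Put $\zeta=1-c_1$. Take as special columns and as $s'$ of the true columns, respectively,

$$U_1=B_3H,\qquad U_0=\big(\zeta U_1+\sqrt{1-\zeta^2}\,B_4\big)H.$$

The other true columns are dense on $E_1$. All entries of $U_0$ and $U_1$ are at most $(s'd)^{-1/2}\le3m^{-1/2}$ in absolute value. The Gram matrix of $(U_0,U_1)$ has eigenvalues $1\pm\zeta$. So the design is admissible, and

$$U_1^T\hat\varepsilon=(1-\zeta^2)U_1^T\varepsilon-\zeta\sqrt{1-\zeta^2}\,B_4^T\varepsilon.\tag{7.8}$$

Fix $\eta>0$ and let $y=\eta(s'd)^{1/\nu}$. Then $y^2/d\asymp\eta^2s\max(m,s)^{2/\nu-1}$, which tends to infinity in the case under consideration.

Consider the event that exactly one error in a given block exceeds $y$ in absolute value, while the others sum to at most $y/2$ in absolute value. By Chebyshev's inequality, its probability is eventually at least

$$\tfrac12dP(|\varepsilon_1|>y)\ge c\eta^{-\nu}/s',$$

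with $c$ independent of $\eta$. The blocks are independent. Hence $\|B_4^T\varepsilon\|_\infty\ge y/(2\sqrt d)$ with probability at least $1-\exp(-c\eta^{-\nu})$.

The maximizing index is independent of the errors on $E_3$, so the corresponding entry of $U_1^T\varepsilon$ is $O_p(1)$. Since $\eta$ is arbitrary, (7.8) gives $s\max(m,s)^{2/\nu-1}/S_n=O_p(1)$. This completes the proof of Theorem 1b). ∎

### 7.7 Proof of Theorem 3

Under either assumption on $a_n$ in a), inequality (7.7) gives $P(a_n>LS_n)\to1$, and $\psi_n=O(a_n)$.

For $j\in\alpha_0$, we have $\sqrt n\{\hat\beta_j(\alpha_0)-\beta_{0j}\}=v_j^T\varepsilon$, where $v_j$ lies in the range of $P_0$ and $\|v_j\|^2\le L$. By Proposition 3b), these errors are uniformly $O_p(a_n^{1/2})$. Hence $c_1n\min_{j\in\alpha_0}\hat\beta_j(\alpha_0)^2>2a_n$ with probability tending to one.

On these events, Lemma 1 gives, for all $\alpha\in\mathcal A$,

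$$n\{\mathrm{GIC}^*(\alpha)-\mathrm{GIC}^*(\alpha_0)\}\ge a_n|\alpha_0\setminus\alpha|+(a_n-LS_n)|\alpha\setminus\alpha_0|>0.$$

This proves (4.1). As Fan and Tang observe, $\mathrm{GIC}(\lambda)\ge\mathrm{GIC}^*(\alpha_\lambda)$ for every $\lambda$. Equality holds at $\lambda_0$, which proves the rest of a).

Under the assumptions of b), Theorem 1b) or Theorem 2a) gives an admissible sequence with $P(\Psi_n^{(1)}>a_n)\to1$. On that event, a model with one extra covariate has a smaller proxy than $\alpha_0$. ∎
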